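# NECESSARY AND SUFFICIENT CONDITIONS FOR SUCCESSIVE APPROXIMATIONS WITH UNBOUNDED REWARDS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A system moves through a countable set $S$ of states and is observed at times $0,1,2,\dots$. When it is found in state $i$, an action $a$ is taken from a nonempty set $A$. This yields a reward $r(i,a)$ and sends the system to state $j$ with probability $p^a(i,j)$. These probabilities may add up to less than one, so discounting is included. The maximal total expected reward is commonly computed by iterating the mapping

$$U_rv(i):=\sup_{a\in A}\{r(i,a)+P^av(i)\},\qquad P^av(i):=\sum_jp^a(i,j)v(j).$$

For unbounded rewards, two devices are used to obtain geometric convergence. One is a weight function (LIPPMAN [5], WESSELS [15]), and the other is a translation function (HARRISON [2]). VAN NUNEN & WESSELS [8] combine them. Put $\bar r(i):=\sup_ar(i,a)$. Besides a finiteness condition on the positive rewards, they require a positive function $\mu$ and numbers $\rho,\rho_*<1$ and $M$ such that

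$$P^a\mu\le\rho_*\mu,\qquad |P^a\bar r-\rho\bar r|\le M\mu\qquad\text{for all }a\in A.\tag{1.1}$$

The rewards enter (1.1) only through $\bar r$. The resulting error bound is therefore the same for all reward functions with that $\bar r$. This suggests a question: *for which $p$ and $\bar r$ does such a bound exist?* In particular, can it exist for a reason other than weighting and translation?

We show that it cannot. The bound exists if and only if (1.1) holds in a form in which the sequence $\bar r,\rho\bar r,\rho^2\bar r,\dots$ is replaced by an arbitrary geometrically decaying sequence of functions starting at $\bar r$ (theorem 4.1). The rate is preserved up to an arbitrarily small loss. We also obtain the following results.

(a) With the possible exception of one discount factor, either the bound exists or the approximations are not even bounded uniformly in the reward function (theorem 4.2).

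(b) If the controller may wait, then (1.1) itself is necessary and sufficient (corollary 5.1).

(c) For controlled random walks whose step generating functions agree at only finitely many complex points, translation enlarges the class of permitted functions $\bar r$ by an explicit finite-dimensional space (theorem 5.1).

The closest earlier converse is that of VAN HEE & WESSELS [3]. They characterize the first inequality of (1.1), for $\mu$ bounded away from zero, by exponentially bounded lifetimes. That result involves neither rewards nor cancellation between them. VAN DER WAL [14] relates the various contracting models by transformations, and SCHÄL [11] treats convergence without a rate. MA, STACHURSKI & TODA [6] give sufficient conditions in terms of $\bar r$ which, in our setting, fall under (1.1) with $\rho=0$.

Spectral conditions are given by TODA [12] and by PENG, STACHURSKI & YEH [9]. These are shown to be almost necessary in a savings problem, and necessary for finite models with positive rewards, respectively. For finite undiscounted models, contraction is characterized by FEDERGRUEN, SCHWEITZER & TIJMS [1]. We know of no earlier result which derives a weight and a translation from the convergence of the approximations.

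Section 2 states the conditions to be compared. Section 3 contains the main tool, a reward function which makes finitely many given policies equally good. The equivalence is proved in section 4. In section 5 we return to (1.1) and give examples.

## 2. THE MODEL AND THE CONDITIONS

We suppose $p^a(i,j)\ge0$ and $\sum_jp^a(i,j)\le1$. Vectors are real valued functions on $S$. Inequalities, suprema and limits are taken componentwise, and $e_j$ is the indicator of state $j$. The letters $c,c',c_j$ denote nonnegative vectors, with no restriction on their growth.

**DEFINITION 2.1.**

(i) A *policy* is a function $f:S\to A$. Its transition matrix is $P(f)$. For a function $x$ of state and action, $x(f)$ is the vector with components $x(i,f(i))$.

(ii) A *strategy* is a sequence of policies $\pi=(f_0,f_1,\dots)$. We write $P_n^\pi:=P(f_0)\cdots P(f_{n-1})$, with $P_0^\pi$ the identity. A policy $f$ is identified with $(f,f,\dots)$.

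(iii) For $u\ge0$ we put $Tu:=\sup_aP^au$.

(iv) A strictly positive vector $\mu$ is *strongly excessive*, with factor $\rho_*<1$, if $T\mu\le\rho_*\mu$. By $W_\mu$ we denote the Banach space of vectors with $\|w\|:=\sup_i|w(i)|/\mu(i)<\infty$. The union of the $W_\mu$ over all strongly excessive $\mu$ is called $\mathcal W$.

Sums and positive multiples of strongly excessive functions are strongly excessive.

Fix a vector $\bar r$. Let $R$ be the set of all $r:S\times A\to\mathbb R$ with $\sup_ar(i,a)=\bar r(i)$ for every $i$. Our only standing assumption makes the finite horizon problems meaningful.

**ASSUMPTION 2.1.** $T^n|\bar r|$ is finite for every $n$.

Put $m_n:=\sum_{t<n}T^t|\bar r|$. Since $|U_rv-\bar r|\le T|v|$, induction gives

$$|U_r^nv_0|\le m_n+\sup_i|v_0(i)|\qquad(r\in R).\tag{2.1}$$

The assumption also ensures that the expectations of $\bar r$ and of these iterates converge absolutely.

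**REMARK 2.1.** In [8] the maximal total expected positive reward $y$ is assumed to be finite. Then $\bar r^+\le y$ and $Ty\le y$, and (1.1) gives $T|\bar r|\le|\bar r|+2y+M\mu$. So assumption 2.1 holds in that model. We do not require $y$ to be finite. The total reward of a strategy will mean the sum of its expected rewards,

$$v(\pi):=\sum_{n\ge0}P_n^\pi r(f_n).$$

**DEFINITION 2.2.** For $0<\gamma<1$ we consider three conditions.

**I($\gamma$).** There are vectors $v_r$, $r\in R$, with the following property. For each $v_0$ with finite support there is a $c$ such that

$$|U_r^nv_0-v_r|\le\gamma^nc\qquad\text{for all }r\in R,\ n\ge0.$$

**II($\gamma$).** For $u=\bar r$, and for each $u=e_j$, there is a $c$ such that

$$|P_n^\pi u|\le\gamma^nc\qquad\text{for all }\pi\text{ and }n\ge0.$$

**III($\gamma$).** There are a strictly positive vector $\mu$, vectors $h_0=\bar r,h_1,h_2,\dots$, and a $c$ such that

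$$P^a\mu\le\gamma\mu,\qquad|P^ah_k-h_{k+1}|\le\gamma^k\mu,\qquad|h_k|\le\gamma^kc\qquad(a\in A,\ k\ge0).$$

We say that *convergence is guaranteed* if I($\gamma$) holds for some $\gamma<1$.

**REMARK 2.2.** In II the absolute value stands outside the expectation, so rewards may cancel. The requirement on the $e_j$ is automatic if all row sums are at most $\gamma$. Condition (1.1), with $0\le\rho<1$, gives III on taking $h_k=\rho^k\bar r$ and $\gamma\ge\max\{\rho,\rho_*\}$, and multiplying $\mu$ by a constant.

## 3. SOME PROPERTIES OF FINITE RESTRICTIONS

A reward function can enforce any given policy by penalizing all other actions. It cannot in general enforce a strategy which depends on time, and bounds for policies alone do not imply II (example 5.1). This is the main difficulty. We treat it first when only finitely many choices are left open.

**DEFINITION 3.1.** A *finite restriction* is a family of nonempty finite sets $A(i)\subset A$ which are singletons outside a finite set $K\subset S$. Actions, policies and strategies which respect these sets are *admissible*. A *penalty* is a function $\alpha\ge0$ on the admissible pairs $(i,a)$ with $\min_{a\in A(i)}\alpha(i,a)=0$ for every $i$. Given a restriction and a penalty, we put

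$$Vv(i):=\max_{a\in A(i)}\{\bar r(i)-\alpha(i,a)+P^av(i)\}.$$

The state space is not truncated, but the number of admissible policies is finite.

**LEMMA 3.1.** *Let $u=\bar r$ or $u=e_j$, and fix $n$ and $c$. If $|P_n^\pi u|\le c$ for the admissible strategies of every finite restriction, then the same holds for all strategies.*

**PROOF.** Take $\pi=(f_0,f_1,\dots)$ and finite sets $K_l\uparrow S$. Let $f_t^l$ equal $f_t$ on $K_l$ and $f_0$ elsewhere. The policies $f_0^l,\dots,f_{n-1}^l$ are admissible in one finite restriction.

The vector $P(f_t^l)\cdots P(f_{n-1}^l)u$ is bounded in modulus by $T^{n-t}|u|$, which is integrable with respect to every row of $p$. Also $f_t^l(i)=f_t(i)$ for large $l$. Backward induction on $t$ and dominated convergence show that this vector tends to $P(f_t)\cdots P(f_{n-1})u$. Take $t=0$. □

**LEMMA 3.2.** *For every finite restriction, penalty and integer $N$ there is an $r\in R$ such that $V^nv_0=U_r^nv_0$ whenever $n\le N$ and $|v_0|\le1$.*

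**PROOF.** Put $r(i,a):=\bar r(i)-\alpha(i,a)$ for admissible pairs, and $r(i,a):=\bar r(i)-2(Tm_N(i)+1)$ otherwise. By (2.1), $|P^aU_r^nv_0|\le Tm_N+1$ for $n\le N$. So in these iterations an inadmissible action never does better than an admissible action with penalty zero. □

The next lemma uses the policy improvement argument of HOWARD [4]; compare VEINOTT [13] for finite state spaces. The number $\nu$ may exceed one.

**LEMMA 3.3.** *Take a finite restriction, a number $\nu>0$, and a function $D\ge0$ on the admissible pairs. Suppose that for every admissible policy $g$ the matrix $\sum_t\nu^tP(g)^t$ has finite entries and*

$$u_g:=\sum_{t\ge0}\nu^tP(g)^tD(g)\le c.$$

*Then $\sum_t\nu^tP_t^\pi D(f_t)\le c$ for every admissible strategy $\pi$.*

**PROOF.** Choose $g$ such that $u_g$ is a maximal element, in the componentwise order, of these finitely many vectors. Suppose that

$$D(j,a)+\nu P^au_g(j)>u_g(j)\tag{3.1}$$

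for an admissible pair $(j,a)$. Let $g'$ use $a$ in state $j$ and agree with $g$ elsewhere. Splitting paths at their first visit to $j$ gives

$$u_g=\xi+u_g(j)\eta,\qquad u_{g'}=\xi+u_{g'}(j)\eta,$$

with the same vectors $\xi,\eta\ge0$, where $\xi(j)=0$ and $\eta(j)=1$.

Put $\delta:=D(j,a)+\nu P^a\xi(j)$ and $\kappa:=\nu P^a\eta(j)$. Since $\sum_t\nu^tP(g')^t(j,j)=\sum_m\kappa^m$, we have $\kappa<1$. Now $u_{g'}(j)=\delta+\kappa u_{g'}(j)$, whereas (3.1) says $u_g(j)<\delta+\kappa u_g(j)$. Hence $u_{g'}(j)>u_g(j)$ and $u_{g'}\ge u_g$, which contradicts maximality.

So $D(f)+\nu P(f)u_g\le u_g$ for all admissible $f$. Iterate this inequality along $\pi$ and use $0\le u_g\le c$. □

For a policy $g$ we write $s_n(g):=\sum_{t<n}P(g)^t\bar r$.

**COROLLARY 3.1.** *Suppose I($\gamma$) holds, and let $c$ and $c_j$ be the bounds belonging to $v_0=0$ and $v_0=e_j$.*

(i) *For every finite restriction and penalty, $V^n0$ converges and differs from its limit by at most $\gamma^nc$.*

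(ii) *For every policy $g$ the limit $s(g):=\lim s_n(g)$ exists, and $|s_n(g)-s(g)|\le\gamma^nc$.*

(iii) *If $1<\nu<1/\gamma$, then $P_n^\pi e_j\le\nu^{-n}(c+c_j)/(1-\nu\gamma)$ for all $\pi$ and $n$.*

**PROOF.** Lemma 3.2 gives $|V^n0-V^N0|\le(\gamma^n+\gamma^N)c$ for $n\le N$, which proves (i). Part (ii) is the case $A(i)=\{g(i)\}$. In that case lemma 3.2 also gives

$$P(g)^ne_j=V^ne_j-V^n0\le\gamma^n(c+c_j).$$

Now (iii) follows from lemma 3.3 with $D(i,a)=e_j(i)$, and lemma 3.1. □

We next construct a penalty under which all admissible policies have the same total reward.

**LEMMA 3.4.** *Suppose I($\gamma$) holds. For every finite restriction there are an admissible policy $f$ and a penalty $\alpha$ such that*

(i) *$\sum_{t\ge0}P(g)^t\alpha(g)=s(g)-s(f)$ for every admissible policy $g$;*

(ii) *$V^n0\to s(f)$.*

**PROOF.** Choose $f$ such that $s(f)$ is a minimal element among the vectors $s(g)$ with $g$ admissible. For admissible pairs put

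$$\alpha_n(i,a):=P^as_n(f)(i)-P(f)s_n(f)(i).$$

This vanishes if $a=f(i)$, and hence if $i\notin K$. From $s_{n+1}(g)=\bar r+P(g)s_n(g)$ we obtain by induction

$$s_{n+1}(g)-s_{n+1}(f)=\sum_{t=0}^nP(g)^t\alpha_{n-t}(g).\tag{3.2}$$

First let $g$ differ from $f$ only in state $j$, where it uses $a$. Let $\delta_n$ be the $j$-th component of (3.2), so that

$$\delta_n=\sum_{t=0}^nP(g)^t(j,j)\,\alpha_{n-t}(j,a).$$

If $\kappa_t$ is the probability under $g$ of a first return to $j$ at time $t$, the renewal equation inverts this relation:

$$\alpha_n(j,a)=\delta_n-\sum_{t=1}^n\kappa_t\delta_{n-t}.$$

The sequence $\delta_n$ converges by corollary 3.1(ii), and $\sum\kappa_t\le1$. So $\alpha(j,a):=\lim_n\alpha_n(j,a)$ exists for every admissible pair.

By corollary 3.1(iii) and the finiteness of $K$, we may pass to the limit in (3.2) for any admissible $g$. This proves (i). For a change in the single state $j$, it reads

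$$s(g)-s(f)=\alpha(j,a)\sum_tP(g)^te_j.$$

Minimality of $s(f)$ therefore gives $\alpha(j,a)\ge0$. Since $\alpha(f)=0$, the function $\alpha$ is a penalty.

For (ii) put $w_n:=V^n0-s_n(f)$. Then $w_0=0$ and

$$w_{n+1}(i)=\max_{a\in A(i)}\{\alpha_n(i,a)-\alpha(i,a)+P^aw_n(i)\}.$$

Let $\varepsilon_n:=\max|\alpha_n-\alpha|$, which tends to zero. Choosing maximizing actions at each stage gives

$$|w_n|\le\sum_{t<n}\varepsilon_{n-1-t}\sum_{j\in K}\sup_\pi P_t^\pi e_j.$$

The right hand side tends to zero by corollary 3.1(iii). □

Finally we compare a strategy with the finite horizon optimum, by the usual decomposition into one-step losses. For any finite restriction and penalty put $v_n:=V^n0$ and, for admissible pairs,

$$\ell_k(i,a):=v_{k+1}(i)-\bar r(i)+\alpha(i,a)-P^av_k(i)\ \ge0.$$

Both $\alpha$ and $\ell_k$ vanish outside $K$. For an admissible strategy $\pi$ define the nonnegative vectors

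$$x_n(\pi):=P_n^\pi\alpha(f_n),\qquad y_n(\pi):=\sum_{t<n}P_t^\pi\ell_{n-1-t}(f_t).$$

Summing $P_t^\pi v_{n-t}-P_{t+1}^\pi v_{n-t-1}$ over $t<n$ gives

$$v_n=\sum_{t<n}\big(P_t^\pi\bar r-x_t(\pi)\big)+y_n(\pi).\tag{3.3}$$

**LEMMA 3.5.** *Let $\nu>0$. Suppose that for every admissible policy $g$ the matrix $\sum_t\nu^tP(g)^t$ has finite entries and $\sum_n\nu^n(x_n(g)+y_n(g))\le c'$. Then for every admissible strategy $\pi$*

$$|P_n^\pi\bar r|\le|v_{n+1}-v_n|+\max\{\nu^{-n},\nu^{-n-1}\}\,c'.$$

**PROOF.** Put $D:=\alpha+\sum_k\nu^{k+1}\ell_k$. Rearranging nonnegative terms gives

$$\sum_n\nu^n\big(x_n(\pi)+y_n(\pi)\big)=\sum_t\nu^tP_t^\pi D(f_t).$$

The function $D$ is nonnegative and does not depend on time. So lemma 3.3 shows that this sum is at most $c'$ for all admissible strategies. By (3.3),

$$P_n^\pi\bar r=(v_{n+1}-v_n)+\big(x_n(\pi)+y_n(\pi)\big)-y_{n+1}(\pi).$$

Here $0\le x_n(\pi)+y_n(\pi)\le\nu^{-n}c'$ and $0\le y_{n+1}(\pi)\le\nu^{-n-1}c'$. □

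## 4. GUARANTEED CONVERGENCE

We first show that III turns the problem into a translate of a problem of the type studied by WESSELS [15]. The change of rewards extends the return transformation of PORTEUS [10], which is also used in [8] and is known in reinforcement learning as shaping (NG, HARADA & RUSSELL [7]).

Under III($\gamma$) put, for $r\in R$,

$$\Delta_k(i,a):=P^ah_k(i)-h_{k+1}(i),\qquad b:=\sum_{k\ge0}h_k,\qquad\tilde r:=r-\bar r+\sum_{k\ge0}\Delta_k.$$

Then $|\sup_a\tilde r(i,a)|\le\mu(i)/(1-\gamma)$. So $U_{\tilde r}$ maps $W_\mu$ into itself and is a contraction with factor $\gamma$. Its fixed point $\tilde v$ satisfies $\|\tilde v\|\le(1-\gamma)^{-2}$.

**LEMMA 4.1.** *Suppose III($\gamma$) holds, and put $v_r:=b+\tilde v$.*

(i) *For all $r\in R$, $v_0\in W_\mu$ and $n\ge0$,*

$$|U_r^nv_0-v_r|\le\frac{\gamma^n}{1-\gamma}\,c+\Big(\gamma^n\|v_0\|+\frac{\gamma^n}{(1-\gamma)^2}+\frac{n\gamma^{n-1}}{1-\gamma}\Big)\mu.$$

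(ii) *For every strategy, $v(\pi)$ exists with components in $[-\infty,\infty)$, and $v(\pi)\le v_r$. For every $\varepsilon>0$ some policy $f$ satisfies $v(f)\ge v_r-\varepsilon\mu$.*

**PROOF.** Put $w_n:=U_r^nv_0-\sum_{k<n}h_k$. Substitution gives

$$w_{n+1}(i)=\sup_a\Big\{r(i,a)-\bar r(i)+\sum_{k<n}\Delta_k(i,a)+P^aw_n(i)\Big\}.$$

Hence $w_n\in W_\mu$ and

$$\|w_{n+1}-\tilde v\|\le\gamma\|w_n-\tilde v\|+\gamma^n/(1-\gamma).$$

Iterating this, and using $|\sum_{k\ge n}h_k|\le\gamma^nc/(1-\gamma)$, proves (i).

For (ii), repeated use of $P(f)h_k=h_{k+1}+\Delta_k(f)$ gives

$$P_n^\pi\bar r=h_n+\sum_{t<n}P_t^\pi\Delta_{n-1-t}(f_t).$$

Since $P_t^\pi|\Delta_k(f_t)|\le\gamma^{t+k}\mu$, we may sum over $n$ and rearrange. Adding the nonpositive terms $P_n^\pi(r(f_n)-\bar r)$ yields

$$v(\pi)=b+\sum_nP_n^\pi\tilde r(f_n).$$

Iteration of $\tilde r(f)+P(f)\tilde v\le\tilde v$ bounds the last sum by $\tilde v$. For a policy with $\tilde r(f)+P(f)\tilde v\ge\tilde v-\varepsilon(1-\gamma)\mu$, iteration bounds it below by $\tilde v-\varepsilon\mu$. □

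**REMARK 4.1.** Suppose in addition that $P^ac$ is finite for every $a$, as it is when the rows of $p$ have finite support. Then $\tilde r=r+P^ab-b$ and $U_r(b+w)=b+U_{\tilde r}w$. So $U_r$ is a contraction on $b+W_\mu$, and $v_r$ is the only solution of the optimality equation in that set. Under (1.1) we have $b=(1-\rho)^{-1}\bar r$, and this set is the space used in [8].

**THEOREM 4.1.** *If one of the conditions I($\gamma$), II($\gamma$), III($\gamma$) holds, then I($\gamma'$), II($\gamma'$) and III($\gamma'$) hold for every $\gamma'\in(\gamma,1)$.*

**PROOF.** It suffices to prove three implications, each for arbitrary $\gamma<\gamma'<1$.

*III($\gamma$) implies I($\gamma'$).* This follows from lemma 4.1(i).

*I($\gamma$) implies II($\gamma'$).* Put $\nu:=1/\gamma'$. The assertion for the $e_j$ is corollary 3.1(iii). Take a finite restriction, with $f$ and $\alpha$ as in lemma 3.4. For an admissible policy $g$ we have $\sum_tx_t(g)=s(g)-s(f)$. Substituting this in (3.3) gives

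$$\sum_{t\ge n}x_t(g)+y_n(g)=\big(v_n-s(f)\big)+\big(s(g)-s_n(g)\big).$$

By lemma 3.4(ii) and corollary 3.1 the right hand side is at most $2\gamma^nc$. All terms on the left are nonnegative, so $x_n(g)+y_n(g)\le2\gamma^nc$.

Thus lemma 3.5 applies with $c'=2c/(1-\nu\gamma)$. Since $|v_{n+1}-v_n|\le2\gamma^nc$, it gives

$$|P_n^\pi\bar r|\le\frac{4\gamma'}{\gamma'-\gamma}\,(\gamma')^nc$$

for all admissible strategies. The bound does not depend on the restriction. By lemma 3.1 it holds for all strategies.

*II($\gamma$) implies III($\gamma'$).* Let $c$ and $c_j$ be the bounds in II($\gamma$) for $\bar r$ and $e_j$. Fix any policy $f$ and put $h_k:=P(f)^k\bar r$, so that $|h_k|\le\gamma^kc$. Define $\Delta_k$ as before. Then $\Delta_k(f)=0$, and $\bar\Delta_k(i):=\sup_a|\Delta_k(i,a)|$ is finite by assumption 2.1.

For given $k$, choose a policy $g$ with $|\Delta_k(g)|\ge\frac12\bar\Delta_k$. Let $g^+$ equal $g$ where $\Delta_k(g)>0$ and $f$ elsewhere. Let $g^-$ equal $g$ where $\Delta_k(g)<0$ and $f$ elsewhere. Then

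$$|\Delta_k(g)|=P(g^+)P(f)^k\bar r-P(g^-)P(f)^k\bar r.$$

Multiply by $P_n^\pi$ and apply II($\gamma$) to both terms. This gives

$$P_n^\pi\bar\Delta_k\le4\gamma^{n+k+1}c.\tag{4.1}$$

Number the states $1,2,\dots$ and put $\varepsilon_j:=2^{-j}/(1+\max_{i\le j}c_j(i))$. Then $\sum_j\varepsilon_jc_j$ is finite in every state. By (4.1) the strictly positive vector

$$u:=\sum_k(\gamma')^{-k}\bar\Delta_k+\sum_j\varepsilon_je_j\tag{4.2}$$

satisfies $P_n^\pi u\le\gamma^nc'$ for some $c'$ and all $\pi$ and $n$.

It follows by induction that $T^nu\le\gamma^nc'$. Indeed, suppose $u,\dots,T^{n-1}u$ are finite. Given $0<\theta<1$, choose policies with $P(g_t)T^{t-1}u\ge\theta T^tu$ for $1\le t<n$. For every policy $g$,

$$\theta^{n-1}P(g)T^{n-1}u\le P(g)P(g_{n-1})\cdots P(g_1)u\le\gamma^nc'.$$

Take the supremum over $g$ and let $\theta\uparrow1$.

We finish with a construction of the kind used by VAN HEE & WESSELS [3]. The vector $\mu:=\sum_n(\gamma')^{-n}T^nu$ is finite. It satisfies $P^a\mu\le\gamma'\mu$ and $\mu\ge u\ge(\gamma')^{-k}\bar\Delta_k$. This is III($\gamma'$). □

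**REMARK 4.2.** The proof shows that $s(f)$, for any policy $f$, may serve as the translation $b$. The part of $v(\pi)$ that depends on $\pi$ then comes from a problem with a weight alone. Cancellation is needed only for the part which the controller cannot influence.

It also follows that other norms give nothing new. Suppose all $P(f)$ have norm at most $\gamma<1$ on some normed space of functions which contains $\bar r$ and the $e_j$, and in which evaluation at each state is continuous. Then II($\gamma$) holds, and hence III($\gamma'$) does.

Asking for a geometric bound is hardly more than asking for any bound. To see this, let $U_{r,\beta}$ be the mapping obtained when $p$ is replaced by $\beta p$, and put

$$\Lambda:=\sup_i\ \limsup_{n\to\infty}\Big(\sup_\pi|P_n^\pi\bar r(i)|\Big)^{1/n}\in[0,\infty].$$

**THEOREM 4.2.** *Let $0<\beta<1$. If $\beta\Lambda<1$, then convergence is guaranteed for $\beta p$. If $\beta\Lambda>1$, then there is a state $i$ with*

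$$\sup_{r\in R}\ \sup_n|U_{r,\beta}^n0(i)|=\infty.$$

**PROOF.** In the first case $\beta p$ satisfies II($\gamma$) whenever $\beta\max\{1,\Lambda\}<\gamma<1$.

For the second assertion suppose $|U_{r,\beta}^n0|\le c$ for all $r$ and $n$. Apply section 3 to $\beta p$, with any finite restriction and $\alpha=0$. Lemma 3.2 gives $|v_n|\le c$ and $|s_n(g)|\le c$. So $x_n(g)=0$, and $y_n(g)\le2c$ by (3.3). For $0<\nu<1$, lemmas 3.5 and 3.1 now give, in terms of the original matrices,

$$\beta^n|P_n^\pi\bar r|\le2c+2\nu^{-n-1}c/(1-\nu)\qquad\text{for all }\pi.$$

Hence $\beta\Lambda\le1/\nu$. Letting $\nu\uparrow1$ gives $\beta\Lambda\le1$. □

## 5. ANALYSIS OF THE CONDITIONS

In several situations III reduces to a condition from the literature. We say that the controller may *wait*, with factor $\rho\in(0,1)$, if some $P(f)$ is $\rho$ times the identity matrix. He may *stop* if some $P(f)$ is zero.

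**COROLLARY 5.1.**

(i) *If the controller may wait with factor $\rho$, then convergence is guaranteed if and only if (1.1) holds for this $\rho$ and some $\mu,\rho_*,M$. If he may stop, the same is true with $\rho=0$.*

(ii) *Suppose that he may both wait and stop, or that one of $\bar r^+,\bar r^-$ belongs to $\mathcal W$. Then convergence is guaranteed if and only if $\bar r\in\mathcal W$.*

**PROOF.** Sufficiency follows from theorem 4.1, since (1.1) implies III and $\bar r\in\mathcal W$ implies II. Conversely, III with $k=0$ gives

$$|P(g)\bar r-P(f)\bar r|\le2\mu\qquad\text{for all policies }f,g.\tag{5.1}$$

Taking for $f$ the waiting or the stopping policy proves (i). Using both gives $\rho|\bar r|\le2\mu$.

Finally suppose $\bar r^-\in\mathcal W$. Since $|\bar r|=\bar r+2\bar r^-$, the bound in II holds for $|\bar r|$, after increasing $\gamma$ if necessary. So $|\bar r|$ may be added to $u$ in (4.2), and then $\mu\ge|\bar r|$. The case $\bar r^+\in\mathcal W$ is symmetric. □

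Thus the conditions of [8] and [15] cannot be weakened in these classes of models. For $\bar r\equiv1$, the equivalence of II with $\bar r\in\mathcal W$ is the lifetime characterization of [3].

The next two examples concern the formulation of theorem 4.1. The first shows that strategies cannot be replaced by policies in II.

**EXAMPLE 5.1.** The states are $k\ge0$ and $(k,l)$ with $0\le l\le k+2$. From $k$ the system moves to each of $k$, $k+1$ and $(k,0)$ with probability $\frac14$. From $(k,l)$ with $l\le k+1$ it moves to $(k,l+1)$ with probability $\frac12$. The only choice is that in $(k,0)$ the controller may stop instead. All remaining probability leaves the system. Put $\bar r(k):=0$, and define the other rewards by

$$\sum_l2^{-l}\bar r(k,l)z^l=H_k(z):=3^kz(1-z/4)^{k+1}.$$

The passage from $m$ to $(k,0)$, for $m\le k$, has generating function $G(z)^{k-m+1}$, where $G(z):=z/(4-z)$. If the policy $f$ continues in $(k,0)$ exactly for $k\in B$, then

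$$\sum_nz^nP(f)^n\bar r(m)=z(1-z/4)^m\sum_{k\in B,\ k\ge m}3^k(z/4)^{k-m+1}.$$

From each state $(k,l)$ only boundedly many steps are possible. Hence $|P(f)^n\bar r|\le(3/4)^nc$, with one $c$ for all policies.

Now take $r(i,a)=\bar r(i)$ and $v_n=U_r^n0$. Then $v_n(k,0)=\max\{0,\sigma_{k,n}\}$, where $\sum_n\sigma_{k,n}z^n=zH_k(z)/(1-z)$. This series is positive at any $x\in(0,1)$, so

$$\sum_nv_n(k,0)x^n\ge\frac12\sum_n|\sigma_{k,n}|x^n\ge\frac{x|H_k(-x)|}{2(1+x)}.$$

Multiplying by $G(x)^{k+1}$ and summing over $k$ gives

$$\sum_nv_n(0)x^n\ge\frac{x^2}{6(1+x)}\sum_{k\ge0}\Big(\frac{3x(4+x)}{4(4-x)}\Big)^{k+1}.$$

The right hand side is infinite at $x=0.9$. So $v_n(0)$ is unbounded, although the evaluation of policies converges geometrically, uniformly in the policy.

The second example shows that the bound in I has to be independent of $r$.

**EXAMPLE 5.2.** The states are $k$ and $k'$ for $k\ge1$. In $k$ one may continue, reaching $k+1$ with probability $\frac12$, or exit, reaching $k'$ with probability $\frac12$. From $k'$ the system is left. Put $\bar r(k):=0$ and $\bar r(k'):=2^k/k$. Exit at $k$ gives $P_k^\pi\bar r(1)=1/k$, so II fails.

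Take any $r\in R$ and start in $m$. Exit at $k$ yields at most $2^{m-1}/k$, and a plan which collects no reward in a primed state yields at most zero. If some exit has a positive return, then a best exit exists, and $U_r^n0(m)$ equals its return for large $n$.

Otherwise exit has a negative immediate reward at every $k\ge m$, since the first free exit would have a positive return. Then continuing is always free and $U_r^n0(m)=0$. A starting vector with finite support has no effect for large $n$. So for each separate $r$ the approximations are eventually constant in every state.

We conclude by determining what translation adds for controlled random walks. Let $S=\mathbb Z^d$, let $A$ be finite, and let $p^a(i,i+k)=q_a(k)$. Each $q_a$ has finite support and total mass less than one. Assumption 2.1 then holds for every $\bar r$.

We now allow complex vectors, also in $\mathcal W$. Let $\mathcal G$ be the space of all $u$ for which there are $\gamma<1$ and $c$ with $|P_n^\pi u|\le\gamma^nc$ for all $\pi$ and $n$. It contains $\mathcal W$. By theorem 4.1, convergence is guaranteed exactly when $\bar r\in\mathcal G$.

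Put $\varphi_a(z):=\sum_kq_a(k)z^k$, where $z^k=z_1^{k_1}\cdots z_d^{k_d}$. Let $Z$ be the set of points $\zeta\in(\mathbb C\setminus\{0\})^d$ at which all $\varphi_a$ agree, and call their common value $\lambda(\zeta)$. With $|\zeta|:=(|\zeta_1|,\dots,|\zeta_d|)$, define

$$Z^*:=\{\zeta\in Z:\ |\lambda(\zeta)|<1\le\max_a\varphi_a(|\zeta|)\}.$$

For $\zeta\in Z$, let $E_\zeta$ consist of the functions $u(i)=Q(i)\zeta^i$, with $Q$ a polynomial, for which $P^au$ does not depend on $a$.

**THEOREM 5.1.** *If $Z$ is finite, then the spaces $E_\zeta$ are finite-dimensional and*

$$\mathcal G=\mathcal W\oplus\bigoplus_{\zeta\in Z^*}E_\zeta.$$

*In particular, a weight alone covers every case of guaranteed convergence if and only if $Z^*$ is empty.*

**PROOF.** The ring of complex Laurent polynomials acts on vectors by $(z^ku)(i):=u(i+k)$, so that $\varphi_a$ acts as $P^a$. Both $\mathcal G$ and $\mathcal W$ are modules over this ring. Let $J$ be the ideal generated by the differences $\varphi_a-\varphi_{a'}$, and let $\mathfrak m_\zeta$ be the ideal of Laurent polynomials vanishing at $\zeta$. The functions $Q(i)\zeta^i$ are precisely those annihilated by a power of $\mathfrak m_\zeta$, and $E_\zeta$ consists of those which are also annihilated by $J$.

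Applying (5.1) to real and imaginary parts gives $J\mathcal G\subset\mathcal W$. So $J$ annihilates $\mathcal M:=\mathcal G/\mathcal W$. By Hilbert's Nullstellensatz, $J$ contains $\prod_{\zeta\in Z}\mathfrak m_\zeta^N$ for some $N$. The Chinese remainder theorem now gives

$$\mathcal M=\bigoplus_{\zeta\in Z}\mathcal M_\zeta,\qquad\mathcal M_\zeta:=\{x\in\mathcal M:\mathfrak m_\zeta^Nx=0\}.$$

It also gives $\mathfrak m_\zeta^NE_\zeta=0$. So the polynomials $Q$ have degree less than $N$, and $E_\zeta$ is finite-dimensional. We distinguish three cases.

*Case 1: $|\lambda|\ge1$, where $\lambda=\lambda(\zeta)$.* Suppose $u\in\mathcal G$ and $w:=(\varphi_a-\lambda)u\in\mathcal W$. Then

$$u=\lambda^{-n}\varphi_a^nu-\sum_{t<n}\lambda^{-t-1}\varphi_a^tw.$$

The first term tends to zero, and the sum converges in some $W_\mu$. Hence $u\in\mathcal W$. So $\varphi_a-\lambda$ is injective on $\mathcal M$. It is nilpotent on $\mathcal M_\zeta$, and therefore $\mathcal M_\zeta=0$.

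*Case 2: $\theta:=\max_a\varphi_a(|\zeta|)<1$.* If $\mathcal M_\zeta\ne0$, it contains a nonzero element annihilated by $\mathfrak m_\zeta$. Let $u$ represent this element. The functions $(z^k-\zeta^k)u$, for the finitely many possible steps $k$, are bounded in modulus by one strongly excessive $\mu$, with factor $\rho_*$ say. Hence $P^a|u|\le\theta|u|+\mu$. For $C>(1-\rho_*)^{-1}$ the function $|u|+C\mu$ is then strongly excessive, with factor $\max\{\theta,\rho_*+1/C\}$. So $u\in\mathcal W$, a contradiction. Again $\mathcal M_\zeta=0$.

*Case 3: $\zeta\in Z^*$.* The space $E_\zeta$ is invariant under shifts. Every $P(f)$ acts on it as the same operator, namely $\lambda(\zeta)$ plus a nilpotent one. Hence $E_\zeta\subset\mathcal G$. It remains to show that the natural map $E_\zeta\to\mathcal M_\zeta$ is bijective.

For $\rho_*<1$ close to one, let $\mathcal W(\rho_*)$ be the union of the $W_\mu$ with $T\mu\le\rho_*\mu$. These are submodules which increase to $\mathcal W$. We claim that for each $\rho_*$ some $\psi\in\mathfrak m_\zeta$ acts bijectively on $\mathcal W(\rho_*)$.

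Choose $a$ with $\varphi_a(|\zeta|)\ge1$. The $n$-fold convolution of $q_a$ satisfies $\sum_kq_a^{*n}(k)|\zeta^k|\ge1$, and this sum has $O(n^d)$ nonzero terms. So for large $n$ there is a $k$ with $q_a^{*n}(k)|\zeta^k|\ge2\rho_*^n$. Whenever $T\mu\le\rho_*\mu$ we have $q_a^{*n}(k)\mu(i+k)\le\rho_*^n\mu(i)$, and hence

$$|\zeta^{-k}|\,\mu(i+k)\le\tfrac12\mu(i).$$

Thus $\psi:=1-\zeta^{-k}z^k$ is invertible on each such $W_\mu$, which proves the claim.

An element of $E_\zeta\cap\mathcal W(\rho_*)$ is annihilated by $\psi^N$, and so it is zero. This proves injectivity.

For surjectivity let $u$ represent an element of $\mathcal M_\zeta$. The ideal $J':=J+\mathfrak m_\zeta^N$ is finitely generated, so $J'u\subset\mathcal W(\rho_*)$ for some $\rho_*$. Take the corresponding $\psi$, and choose $w\in\mathcal W(\rho_*)$ with $\psi^Nw=\psi^Nu$. For $\chi\in J'$, the vector $\chi(u-w)$ lies in $\mathcal W(\rho_*)$ and is annihilated by $\psi^N$. It is therefore zero. Hence $u-w\in E_\zeta$. □

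For $d=1$ the set $Z$ is finite as soon as two of the $q_a$ differ. For infinite $Z$ theorem 4.1 still applies, but we have no comparable formula for $\mathcal G$.

**EXAMPLE 5.3.** Let $d=1$, with discount factor $\beta<1$. Action 1 moves one step to the left. Action 2 stays or moves two steps to the right, with equal probabilities. So

$$\varphi_1(z)=\beta/z,\qquad\varphi_2(z)=\beta(1+z^2)/2.$$

Then $Z=\{1,\zeta,\bar\zeta\}$ with $\zeta=(-1+\sqrt{-7})/2$. We have $|\zeta|=\sqrt2$, $\lambda(\zeta)=\beta/\zeta$ and $\max_a\varphi_a(|\zeta|)=3\beta/2$.

For $\beta<2/3$, convergence is therefore guaranteed exactly when $\bar r\in\mathcal W$. For $\beta\ge2/3$ it is guaranteed exactly when

$$\bar r(i)=w(i)+\operatorname{Re}(C\zeta^i)\qquad\text{with }w\in\mathcal W\text{ real and }C\in\mathbb C.$$

Suppose $C\ne0$. Modulo $\mathcal W$, the vector $P^a\bar r-\rho\bar r$ equals $\operatorname{Re}\big(C(\lambda(\zeta)-\rho)\zeta^i\big)$. Since $\lambda(\zeta)$ is not real, this is outside $\mathcal W$ for every real $\rho$. So (1.1) fails for every choice of $\mu$ and $\rho$, although convergence is guaranteed. The general sequence $h_k$ in condition III is thus needed already for a random walk with two actions.

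## REFERENCES

[1] FEDERGRUEN, A., P.J. SCHWEITZER & H.C. TIJMS, *Contraction mappings underlying undiscounted Markov decision problems*, J. Math. Anal. Appl. 65 (1978), 711-730.

[2] HARRISON, J.M., *Discrete dynamic programming with unbounded rewards*, Ann. Math. Statist. 43 (1972), 636-644.

[3] HEE, K.M. VAN & J. WESSELS, *Markov decision processes and strongly excessive functions*, Stochastic Process. Appl. 8 (1978), 59-76.

[4] HOWARD, R.A., *Dynamic programming and Markov processes*, Cambridge (Mass.), M.I.T. Press, 1960.

[5] LIPPMAN, S.A., *On dynamic programming with unbounded rewards*, Management Sci. 21 (1975), 1225-1233.

[6] MA, Q., J. STACHURSKI & A.A. TODA, *Unbounded dynamic programming via the Q-transform*, J. Math. Econom. 100 (2022), 102652.

[7] NG, A.Y., D. HARADA & S. RUSSELL, *Policy invariance under reward transformations: theory and application to reward shaping*, Proc. 16th International Conference on Machine Learning (1999), 278-287.

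[8] NUNEN, J.A.E.E. VAN & J. WESSELS, *Markov decision processes with unbounded rewards*, in: H.C. Tijms & J. Wessels (eds.), Markov decision theory, Amsterdam, Mathematisch Centrum, 1977 (Mathematical Centre Tract 93).

[9] PENG, C., J. STACHURSKI & C.-H. YEH, *A general theory of dynamic programming under long run discount conditions*, arXiv:2612.38181 (2026).

[10] PORTEUS, E.L., *Bounds and transformations for discounted finite Markov decision chains*, Operations Res. 23 (1975), 761-784.

[11] SCHÄL, M., *Conditions for optimality in dynamic programming and for the limit of n-stage optimal policies to be optimal*, Z. Wahrscheinlichkeitstheorie verw. Gebiete 32 (1975), 179-196.

[12] TODA, A.A., *Unbounded Markov dynamic programming with weighted supremum norm Perov contractions*, arXiv:2310.04593 (2023).

[13] VEINOTT, A.F., *Discrete dynamic programming with sensitive discount optimality criteria*, Ann. Math. Statist. 40 (1969), 1635-1660.

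[14] WAL, J. VAN DER, *Stochastic dynamic programming*, Amsterdam, Mathematisch Centrum, 1981 (Mathematical Centre Tract 139).

[15] WESSELS, J., *Markov programming by successive approximations with respect to weighted supremum norms*, J. Math. Anal. Appl. 58 (1977), 326-335.
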